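# Risk bounds of all orders for kernel density estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We combine an entropy coupling with martingale and concentration inequalities to study the $L_p$ norm of a centered kernel density estimator. For $2<p<\infty$, densities in $L_{p/2}$ and kernels satisfying mild integrability conditions, we find the $r$-th root of its $r$-th moment up to a factor $1+o(1)$, uniformly over all $r\ge1$. For every $1\le p<\infty$ we also give necessary and sufficient conditions on the density, the $L_p$ kernel and the growth of a monotone loss for Mason's limit theorem to hold along all admissible bandwidth sequences.

## 1. Introduction

Our starting point is a theorem of Mason (2009). Let $X,X_1,X_2,\dots$ be i.i.d. with density $f$ on $\mathbb R^d$. Fix $1\le p<\infty$ and a nonzero kernel $K\in L_p$. Put $K_h=h^{-1}K(h^{-1/d}\,\cdot)$ and
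$$f_n(x)=\frac1n\sum_{i=1}^nK_{h_n}(x-X_i),$$
where $0<h_n\le1$ and
$$h_n\to0,\qquad nh_n\to\infty.\tag{h}$$
With $Z$ standard normal, write
$$T_n=\sqrt{nh_n}\,\|f_n-Ef_n\|_p,\qquad m=\|K\|_2\Big(E|Z|^p\int f^{p/2}\Big)^{1/p}.$$
Mason showed that
$$\lim_{n\to\infty}Ew(T_n/m)=w(1)\tag{1}$$
for every loss $0\le w(x)\le Ce^{Cx}$ that is continuous at 1. He assumed that $d=1$, that $K$ is bounded, that $K^2$ has an integrable symmetric decreasing majorant, and that $\int f^{p/2}<\infty$. For $p<2$ he added moment conditions on $f$ and $K^2$.

In particular, $(ET_n^r)^{1/r}\to m$ for each fixed $r$. This raises two questions. For exactly which $f$, $K$ and $w$ is (1) true? What replaces $m$ when $r$ grows with $n$?

Fluctuations of $T_n$ near its mean have been studied in detail; see Csörgő and Horváth (1988) and Giné, Mason and Zaitsev (2003). For large and moderate deviations when $p=1$, see Louani (2000) and Zaitsev (2018). For general $p$ and high moments, Mason (2009) and Goldenshluger and Lepski (2011) provide upper bounds.

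Our first goal is to answer the first question. Let $Q_j=j+[0,1)^d$, $j\in\mathbb Z^d$, and for $p\le2$ set
$$N(u)=\sum_j\Big(\int_{Q_j}|u|\Big)^{p/2}.$$
The relevant condition is

**(A)** $K\in L_2$ and $f\in L_{p/2}$ if $p\ge2$; $\quad N(K^2)<\infty$ and $N(f)<\infty$ if $p<2$.

With $p'=p/(p-1)$, define $\varphi_p(x)=x^2$ for $p\le2$ and $\varphi_p(x)=x^{p'}\log(e+x)$ for $p>2$. Proposition 2 shows that under (A) the limit (1) holds for all measurable $w$ that are continuous at 1 and satisfy, for some $C$,
$$0\le w(x)\le C\exp(C\varphi_p(x)),\qquad x\ge0.\tag{2}$$
If (1) is required for all sequences satisfying (h), then neither (A) nor, for nondecreasing $w$, condition (2) can be weakened.

Our second and main goal concerns moments of arbitrary order. For a density $g$ let $H(g)=\int g\log(g/f)$, and put
$$D_n(s)=\sup\big\{\sqrt{nh_n}\,\|K_{h_n}*(g-f)\|_p:\ nH(g)\le s\big\}.$$
When $p>2$ we shall use the condition

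**(K)** $\sum_j\|K1_{Q_j}\|_p^2<\infty$ and $K\in L_{p_0}$, where $p_0=2p/(p+2)$.

It holds for every integrable kernel allowed by Mason and for the sinc kernel. Proposition 3 says that for $p>2$, under (h), (A) and (K),
$$(ET_n^r)^{1/r}=(1+o(1))\sup_{s\ge0}e^{-s/r}\big(m^p+D_n(s)^p\big)^{1/p}\quad\text{uniformly in }r\ge1.\tag{3}$$
No smoothness of $f$ and no further restriction on $h_n$ are needed. For bounded $f$ we evaluate $D_n$ and obtain a sharp critical order $r_n^*$: the constant $m$ remains correct for the moment of order $r_n$ if and only if $\limsup r_n/r_n^*\le1$.

For $1<p\le2$ our method gives the analog of (3) within a factor $2+o(1)$, and we do not identify the exact constant. We do not prove an analog of (3) for $p=1$.

Section 2 contains the results and their proofs. Section 3 compares them with earlier bounds.

## 2. Main results and proofs

We write $h=h_n$ and
$$\lambda=nh,\qquad b=h^{1/p}\lambda^{-1/2},\qquad \xi_y=\sqrt{h/n}\,K_h(\cdot-y),\qquad Su=\sqrt\lambda\,K_h*u.$$
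Then $T_n=\|\Delta_n\|_p$, where $\Delta_n=\sum_i(\xi_{X_i}-E\xi_X)$. Note that
$$\|\xi_y\|_p=b\|K\|_p,\quad n\xi_y(x)^2=(K^2)_h(x-y),\quad nb^p=\lambda^{1-p/2},\quad nb=\sqrt\lambda\,h^{1/p-1}.$$
The positive constants $c,C$ never depend on $n,h,r,s$. To truncate a function $u$ means to replace it by $u1\{|u|\le L,\ |x|\le L\}$ with $L$ large.

We begin with finite sample bounds, for which we need two facts.

**Fact 1.** (See Burkholder (1973).) *Let $d_i$ be real martingale differences, $v=\sum E_{i-1}d_i^2$ and $\beta=\sum E|d_i|^p$, where $E_{i-1}$ is expectation given the past. Then $E|\sum d_i|^p$ is at most $C_p(Ev^{p/2}+\beta)$ if $p\ge2$, and at most $C_p\min(Ev^{p/2},\beta)$ if $1\le p\le2$.*

**Fact 2.** *Let $Z_i$ be i.i.d. centered vectors in a separable Banach space with $\|Z_i\|\le U$. Put $W=\|\sum_{i\le n}Z_i\|$ and $\sigma^2=\sup_{\|\phi\|\le1}nE\phi(Z_1)^2$, the supremum being over linear functionals. For $V\ge\sigma^2+2U\,EW$ and $x>0$,*
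$$P(W\ge EW+x)\le\exp\Big(-\max\Big\{\frac{x}{2U}\log\Big(1+\frac{xU}V\Big),\ \frac{x^2}{2nU^2}\Big\}\Big).\tag{4}$$
*Moreover, $P(W>t)\le c_p$ implies $EW^p\le C_p(t^p+U^p)$.*

The two bounds in (4) come from Bousquet's (2002) form of Talagrand's inequality and from McDiarmid (1989). The last assertion is Hoffmann-Jørgensen's inequality after symmetrization; see Proposition 6.8 of Ledoux and Talagrand (1991). We apply Fact 2 to $T_n$ with $U=2b\|K\|_p$, and write $\sigma_n$ for the corresponding $\sigma$.

**Case 1. $p\ge2$.** Integrating Fact 1 over $x$ and using Young's inequality gives
$$ET_n^p\le C_p\Big(\|K\|_2^p\int f^{p/2}+\lambda^{1-p/2}\|K\|_p^p\Big).\tag{5}$$
With $\check K(x)=K(-x)$, the inequalities of Hölder and Young also give
$$\sigma_n\le\sup_{\|\phi\|_{p'}\le1}\sqrt h\,\big\|(\check K_h*\phi)\sqrt f\big\|_2\le\min\big\{\|K\|_2\|f\|_{p/2}^{1/2},\ h^{1/p}\|K\|_{p_0}\|f\|_\infty^{1/2}\big\}.\tag{6}$$
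The middle expression is subadditive in $K$ and in $\sqrt f$. Use the second bound for their truncations and the first for the remainders. This shows that $\sigma_n\to0$ under (h) and (A).

**Case 2. $1\le p\le2$.** Each set $Q_j+Q_k$ and each set $h^{1/d}Q_j$ meets at most $2^d$ of the cubes $Q_l$. By Jensen's inequality and the subadditivity of $t^{p/2}$, for $u\ge0$,
$$\int\big((K^2)_h*u\big)^{p/2}\le N\big((K^2)_h*u\big)\le4^dN(K^2)N(u).\tag{7}$$
Hence
$$ET_n^p\le4^dN(K^2)N(f).\tag{8}$$
If $p<2$, then $\sigma_n^2\le nU^2=Ch^{2/p-1}\to0$.

Lower bounds will come from placing many observations in one small cube.

**Lemma 1.** *Given $0<\varepsilon<1$, choose $\delta>0$ so that $\|K(\cdot-z)-K\|_p\le\varepsilon\|K\|_p/2$ for $z\in[-\delta,\delta]^d$. Call the cubes $\delta h^{1/d}Q_j$ cells. For all small $h$ there is a cell $I$ with $P(X\in I)\ge ch$ such that every probability measure $\mu$ on $I$ satisfies*
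$$\|K_h*\mu-K_h*f\|_p\ge(1-\varepsilon)\|K_h\|_p.\tag{9}$$
*If $p>1$, then $\|K_h*f\|_p=o(\|K_h\|_p)$, and (9) holds for every cell when $h$ is small.*

**Proof.** A ball of positive probability meets at most $C/h$ cells, so one of them has probability at least $ch$. If $y$ is the center of a cell carrying $\mu$, then $\|K_h*\mu-K_h(\cdot-y)\|_p\le\varepsilon\|K_h\|_p/2$.

Let $p>1$. The quantity $h^{1-1/p}\|K_h*f\|_p$ is bounded both by $\|K\|_p\|f\|_1$ and by $h^{1-1/p}\|K\|_1\|f\|_p$. By truncation it tends to zero, and (9) follows.

Let $p=1$. Take cells of probability at least $ch$ meeting two fixed disjoint closed balls. Their centers satisfy $\|K_h(\cdot-y)-K_h(\cdot-y')\|_1\to2\|K\|_1$. By the triangle inequality, one of the two cells satisfies (9). □

**Fact 3.** (Latała (1997), Corollary 2.) *For i.i.d. symmetric $\zeta_i$ and $r\ge2$,*
$$\Big(E\Big|\sum_{i\le n}\zeta_i\Big|^r\Big)^{1/r}\ge c\sup\Big\{\frac rs\Big(\frac nrE|\zeta_1|^s\Big)^{1/s}:\ \max(2,r/n)\le s\le r\Big\}.$$

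**Proposition 1.** *Let $p>2$, $K\in L_2\cap L_p$ and $M>0$. For all $1/n\le h\le1$ and $r\ge2$,*
$$\sup_{\|f\|_{p/2}\le M}(ET_n^r)^{1/r}\asymp\min\Big\{nb,\ \frac{br}{\log(1+b\sqrt r)}\Big\},$$
*with constants depending only on $p,d,K,M$.*

**Proof.** Here $b\le1$, so (5) and (6) allow $V=C$ in (4). Put $\ell(s)=bs/\log(1+b\sqrt s)\ge\sqrt s$. Then (4) gives $P(T_n\ge C+C\ell(s))\le e^{-s}$ for all $s>0$. Since $\ell(s)\le(1+s/r)\ell(r)$ and $T_n\le nU$, the upper bound follows by integration.

For the lower bound, let $f_1$ be uniform on a cell $I$, defined with $\varepsilon=1/2$. Let $f_0$ be uniform on a disjoint cube so large that $\|f_0\|_{p/2}\le M/2$ and $\|K_h*f_0\|_p\le\|K_h\|_p/4$. Take $f=\pi f_1+(1-\pi)f_0$ with $\pi=ch^{1-2/p}\le1/2$. For small $c$ we have $\|f\|_{p/2}\le M$.

Conditioning on the number $B$ of observations in $I$ and using Jensen's inequality, we get $ET_n^r\ge(cb)^rE|B-n\pi|^r$. Note that $n\pi=cb^{-2}$. Symmetrization and Fact 3 now give
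$$(ET_n^r)^{1/r}\ge cb\,(r/s)(b^2r)^{-1/s},\qquad s=\max\{2,\ r/n,\ \log(b^2r)\}.$$
If $b^2r\le1$, then $s=2$ and the right side is of order $\sqrt r\asymp\ell(r)$. Otherwise $(b^2r)^{-1/s}\ge1/e$ and $br/s\ge c\min(nb,\ell(r))$. □

We next turn to (1), which requires two lemmas.

**Lemma 2.** *Under (h) and (A), $T_n-ET_n\to0$ in probability, and for every $t>0$*
$$\limsup_{n\to\infty}E\exp(t\varphi_p(T_n))<\infty.\tag{10}$$

**Proof.** By (5) and (8), $ET_n$ is bounded. Therefore $V_n:=\sigma_n^2+2U\,ET_n\to0$. If $p<2$, then (10) follows from (4) and $nU^2\to0$.

For $p\ge2$ only $x\le nU$ matters in (4). If $p=2$, then $xU\le c_0:=4\|K\|_2^2$, so the exponent in (4) is at least $x^2\log(1+c_0/V_n)/(2c_0)$. This gives (10).

If $p>2$, fix $\eta>0$. Eventually $nU^p\le\eta^{p-1}$, and then $x\le nU$ implies $U\le\eta x^{1-p'}$. Take $V=C$. The first exponent in (4) decreases in $U$, so it is at least
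$$\frac{x^{p'}}{2\eta}\log\big(1+\eta x^{2-p'}/C\big).$$
As $p'<2$ and $\eta$ is arbitrary, (10) follows.

Finally, the exponent in (4) is at least $x^2/(2V_n+2xU)\to\infty$. Together with (10) this gives $E|T_n-ET_n|=2E(T_n-ET_n)_+\to0$. □

For $L\ge0$ let $T_{n,L}$ be the $L_p$ distance from $\Delta_n$ to
$$\mathcal B_L=\{v:\ |v(x)|\le L1\{|x|\le L\}\}.$$
Thus $T_{n,0}=T_n$.

**Lemma 3.** *Under (h) and (A), with $G(x)=\|K\|_2\sqrt{f(x)}\,Z$,*
$$ET_{n,L}^p\to\int E\big(|G(x)|-L1\{|x|\le L\}\big)_+^p\,dx.\tag{11}$$

**Proof.** Apply (5) or (8) to the difference between $K$ and its truncation. By Minkowski's inequality we may then assume that $K$ is bounded with compact support.

At a Lebesgue point $x$ of $f$, the variance of $\Delta_n(x)$ tends to $\|K\|_2^2f(x)$, and its summands are bounded by $C/\sqrt\lambda$. So $\Delta_n(x)$ converges in law to $G(x)$, and each of its moments is bounded by Fact 1. Hence the integrand defining $ET_{n,L}^p$ converges almost everywhere to that in (11). It is dominated by
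$$C\big((K^2)_h*f\big)^{p/2}+C1\{p>2\}\lambda^{1-p/2}(|K|^p)_h*f.$$
It remains to check that this function converges in $L_1$.

For $p\ge2$ this holds because $(K^2)_h*f\to\|K\|_2^2f$ in $L_{p/2}$. For $p<2$ it suffices that $N((K^2)_h*f-\|K\|_2^2f)\to0$. The $j$-th term of this series tends to zero, and for small $h$ it is at most $CP(X\in Q_j+[-1,1]^d)^{p/2}$. This bound is summable by (A). □

**Proposition 2.** *Let $1\le p<\infty$, let $K\in L_p$ be nonzero, and let $f$ be a density. The following are equivalent.*

(a) *Condition (A) holds.*

(b) *$T_n$ is bounded in probability for every sequence satisfying (h).*

(c) *$m<\infty$, and (1) holds for every sequence satisfying (h) and every measurable $w$ that is continuous at 1 and satisfies (2).*

*If (A) holds and a nondecreasing $w:[0,\infty)\to[0,\infty)$ violates (2), then $\limsup Ew(T_n/m)=\infty$ for some sequence satisfying (h).*

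**Proof.** Under (a), Lemma 2 and Lemma 3 with $L=0$ give $T_n\to m$ in probability. The uniform integrability supplied by (10) then gives (c). Clearly (c) implies (b).

Below we construct bandwidths along subsequences. They are completed by setting $h_n=n^{-1/2}$ for the other $n$.

Assume (b). By Fact 2, $ET_n^p$ is bounded for every sequence satisfying (h). A diagonal argument then shows that $\liminf_nET_n^p\le C$ for all small *fixed* $h$, with $C$ independent of $h$. Put $v_h(x)=h\operatorname{Var}K_h(x-X)\in[0,\infty]$. For fixed $h$ the central limit theorem gives
$$\liminf_nE|\Delta_n(x)|^p\ge E|Z|^pv_h(x)^{p/2}.$$
(If $v_h(x)=\infty$, first condition each summand on a finite $\sigma$-field and use Jensen's inequality.) By Fatou's lemma, $\int v_h^{p/2}\le C$ for small $h$.

Let $p\ge2$. The kernel $\tilde K=\min\{(|K|-1/L)_+,L\}$ is bounded and integrable, and it is a 1-Lipschitz function of $K$. Therefore
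$$v_h\ge(\tilde K^2)_h*f-h(\tilde K_h*f)^2\to\|\tilde K\|_2^2f\quad\text{in measure}.$$
Thus $\|\tilde K\|_2^p\int f^{p/2}\le C$. Letting $L\to\infty$ gives (A).

Let $p<2$. Since $K_h*f\in L_p$, we have $\int((K^2)_h*f)^{p/2}<\infty$ for some $h$. We claim that for nonzero $u,v\ge0$, finiteness of $\int(u*v)^{p/2}$ implies $N(u)<\infty$. We may decrease $v$ so that $v\le1$ and $v$ is supported by one cube $Q_k$. Let $0\le u_j\le u1_{Q_j}$ have finite mass $\alpha_j$. Then $u_j*v\le\alpha_j$, and hence
$$\int(u_j*v)^{p/2}\ge\alpha_j^{p/2}\int v.$$
The sets $Q_j+Q_k$ overlap at most $2^d$ times, so summing over $j$ proves the claim. It follows that $N(f)$ and $N((K^2)_h)$ are finite. A fixed dilation preserves finiteness of $N$, so (A) holds.

For the last assertion, take $x_j\to\infty$ with $\log w(x_j)/\varphi_p(x_j)\to\infty$. By Lemma 1 applied to the empirical measure, for small $h$ and all $n$,
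$$Ew(T_n/m)\ge(ch)^nw(c_1nb).$$
If $p\le2$, hold $h$ fixed, so that $nb$ is a multiple of $\sqrt n$. If $p>2$, hold $\lambda$ fixed, so that $nb$ is a multiple of $n^{1/p'}$. In either case the least $n$ with $c_1nb\ge x_j$ satisfies $n\log(1/(ch))=O(\varphi_p(x_j))$. So the lower bound tends to infinity with $j$. It still does so if we let $h\to0$, respectively $\lambda\to\infty$, slowly enough, and then (h) holds along the resulting subsequence. □

**Remark 1.** For $p<2$, Mason's moment conditions imply (A) by Hölder's inequality. However, (A) requires no moments: it holds for $f=\sum_{k\ge1}2^{-k}1_{Q_{j_k}}$ with arbitrary $j_k$, provided $N(K^2)<\infty$. On the other hand, $\int f^{p/2}<\infty$ is not enough. Concentrating the mass of each $Q_j$ on a tiny subset makes this integral finite without changing $N(f)$.

We come to the main result. Define the quantiles
$$q_n(s)=\inf\{x:\ P(T_n>x)\le e^{-s}\}.$$
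For $p>2$ put $R_n^-=R_n^+=(m^p+D_n^p)^{1/p}$. For $1<p\le2$ put $R_n^-=\max(m,D_n)$ and $R_n^+=m+D_n$. Finally, let
$$\Phi_n^\pm(r)=\sup_{s\ge0}e^{-s/r}R_n^\pm(s).$$

**Proposition 3.** *Let $1<p<\infty$. Assume (h) and (A), and also (K) if $p>2$. There are numbers $\varepsilon_n\to0$ such that for all $s\ge1$ and $r\ge1$,*
$$(1-\varepsilon_n)R_n^-(s)\le q_n(s)\le(1+\varepsilon_n)R_n^+(s),\tag{12}$$
$$(1-\varepsilon_n)\Phi_n^-(r)\le(ET_n^r)^{1/r}\le(1+\varepsilon_n)\Phi_n^+(r).\tag{13}$$
*In particular, (3) holds for $p>2$.*

For bounded $f$ and $p>2$, the function $D_n$ depends asymptotically on $f$ only through $F=\|f\|_\infty$. Put $\nu=nhF$, $\psi(u)=(1+u)\log(1+u)-u$, and
$$\Gamma(t)=\sup\Big\{\|K*u\|_p:\ u\in L_1,\ u\ge-1,\ \int\psi(u)\le t\Big\},\qquad A_K=\sup_{\|v\|_2\le1}\|K*v\|_p.$$
Young's inequality gives $A_K\le\|K\|_{p_0}$.

**Proposition 4.** *Let $p>2$ and $F<\infty$, and assume (h) and (K). Uniformly in $s>0$,*
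$$D_n(s)=(1+o(1))\,b\min\{n\|K\|_p,\ \nu\Gamma(s/\nu)\}.$$
*Moreover, $\Gamma(t)\sim A_K\sqrt{2t}$ as $t\to0$, and $\Gamma(t)\sim\|K\|_p\,t/\log t$ as $t\to\infty$.*

**Corollary 1.** *Under the conditions of Proposition 4, set*
$$r_n^*=\inf_{t>0}\frac{p\nu t}{\log\big(1+(b\nu\Gamma(t)/m)^p\big)}.$$
*For any $r_n\ge1$, we have $(ET_n^{r_n})^{1/r_n}\to m$ if and only if $\limsup r_n/r_n^*\le1$.*

*Suppose further that one of the following two cases holds, and define $k$ and $\tau_n$ accordingly:*
$$nh^{1+2/p}\to\infty:\qquad k=2,\quad\tau_n=\frac{h^{-2/p}}{2A_K^2F};$$
$$nh^{1+2/p}\to0:\qquad k=1,\quad\tau_n=\frac{\sqrt{nh^{1-2/p}}}{2\|K\|_p}\log\frac1{nh^{1+2/p}}.$$
*Then, for every fixed $x>m$,*
$$r_n^*\sim\tau_nm^k\min_{y>0}\frac{py^k}{\log(1+y^p)},\qquad-\log P(T_n>x)\sim\tau_n(x^p-m^p)^{k/p}.\tag{14}$$

**Remark 2.** If $\sqrt{nh}\,\|Ef_n-f\|_p\to0$, then $\sqrt{nh}\,\|f_n-f\|_p$ differs from $T_n$ by at most a deterministic $o(1)$. It may then replace $T_n$ in (1), in Proposition 3 and in Corollary 1.

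### 2.1. Proof of Proposition 3

We couple the sample conditioned on a rare event with an unconditioned sample. The coupling is that of Marton (1986), and the chain rule for entropy is used as in Dupuis and Ellis (1997). The main work is to show that, at every entropy level, the difference between the two estimators is a drift controlled by $D_n$ plus a negligible martingale.

We have $H(g)=\int f\psi(g/f-1)$. The function $\psi$ is convex, and $\psi(u)/u^2$ decreases on $[-1,\infty)$, with value 1 at $-1$ and value above $1/3$ at 1. In particular, $\psi(|u|)\le\psi(u)\le u^2$. Also $\psi(u)\le u\log(1+u)$ for $u\ge0$. Mixing $g$ with $f$ shows that
$$D_n(as)\le aD_n(s),\qquad R_n^\pm(as)\le aR_n^\pm(s),\qquad a\ge1.\tag{15}$$
To prove uniform statements we take arbitrary sequences $s=s_n$, $r=r_n$ and pass freely to subsequences.

**Step 1. Lower bounds for $D_n$.** Let $I$ be the cell in Lemma 1 and $\pi=P(X\in I)$. For $0\le t\le1$, the density $g=(1-t)f+tf1_I/\pi$ satisfies
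$$H(g)\le\pi\psi(t/\pi)+\psi(-t)\le t\log(1+t/\pi)+t^2.$$
Taking $t=k/n$, we get for small $h$ and real $0\le k\le n$
$$D_n\Big(k\log\Big(1+\frac k{c\lambda}\Big)+\frac{k^2}n\Big)\ge(1-\varepsilon)kb\|K\|_p.\tag{16}$$
Let $\kappa=\min(s,n)$. The choices $k=c\kappa/\log(e+\kappa/\lambda)$ and $k=\min(c\sqrt{s\lambda},n)$ give
$$D_n(s)\ge\frac{cb\kappa}{\log(e+\kappa/\lambda)},\qquad D_n(s)\ge c\min(h^{1/p}\sqrt s,\ nb).\tag{17}$$

**Step 2. The coupling.** Let $\mathbb P$ be the law of $\mathbf X=(X_1,\dots,X_n)$. Let $\mathbb Q$ be any law whose relative entropy with respect to $\mathbb P$ is at most $s$. Denote by $g_i$ the conditional density under $\mathbb Q$ of the $i$-th coordinate, given the preceding coordinates $Y_1,\dots,Y_{i-1}$.

Successively, given the past, draw $(X_i,Y_i)$ from a maximal coupling of $f$ and $g_i$. Then $\mathbf X$ has law $\mathbb P$ and $\mathbf Y$ has law $\mathbb Q$. On $\{X_i\ne Y_i\}$, the conditional subdensities of $X_i$ and $Y_i$ are $(f-g_i)_+$ and $(g_i-f)_+$.

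Put $H_k=\sum_{i\le k}H(g_i)$ and $\bar g=n^{-1}\sum g_i$. The chain rule and convexity give
$$EH_n\le s,\qquad nH(\bar g)\le H_n.\tag{18}$$
With $\zeta_i=\xi_{Y_i}-\xi_{X_i}$, $d_i=\zeta_i-E_{i-1}\zeta_i$ and $\mathcal M=\sum d_i$, we have
$$\Delta_n(\mathbf Y)=\Delta_n(\mathbf X)+S(\bar g-f)+\mathcal M.\tag{19}$$

**Lemma 4.** *For any such sequences $s$ and $\mathbb Q$, $\|\mathcal M\|_p=o_P(1+D_n(s))$.*

**Proof. Case 1. $p>2$.** Fix $a>1$. The indicators $\chi_i=1\{H_i\le as\}$ are predictable, and $\mathcal M'=\sum\chi_id_i$ equals $\mathcal M$ with probability at least $1-1/a$. Set
$$u=\frac1{2n}\sum_i\chi_i|g_i-f|.$$
Then $\int u\le1$, and convexity gives $\int f\psi(u/f)\le as/(2n)$. Since $E_{i-1}d_i(x)^2\le2\int\xi_y(x)^2|g_i-f|(y)\,dy$, Fact 1 yields
$$E\|\mathcal M'\|_p^p\le CE\|(K^2)_h*u\|_{p/2}^{p/2}+C\lambda^{1-p/2}.\tag{20}$$

We bound the first term pathwise. Use the cells of Lemma 1 with $\varepsilon=1/2$. Let $u_j$ be the restriction of $u$ to the $j$-th cell, and let $\alpha_j=\int u_j$. For a finite set $J$ write $u_J=\sum_Ju_j$ and $\alpha_J=\sum_J\alpha_j$. The function $g_J=f+(u_J-\alpha_Jf)/2$ is a density. By Jensen's inequality,
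$$\psi(-\alpha_J)\le\alpha_J^2\le3\psi(\alpha_J)\le3\int f\psi(u_J/f).$$
Consequently
$$H(g_J)\le\tfrac12\int f\psi(u_J/f)+\tfrac12\psi(-\alpha_J)\le2\int f\psi(u/f)\le as/n.$$
By (15), the functions $v_j=S(u_j-\alpha_jf)$ therefore satisfy $\|\sum_Jv_j\|_p\le2aD_n(s)$ for all finite $J$. So every finite sum $\sum\pm v_j$ has norm at most $4aD_n(s)$.

Because $p\ge2$, the average of $\|\sum\pm v_j\|_p^p$ over all signs is at least $\sum\|v_j\|_p^p$. By (9), $\|v_j\|_p\ge\alpha_j\sqrt\lambda\|K_h\|_p/2$. Hence
$$h^{1/p-1}\|\alpha\|_{\ell_p}\le CaD_n(s)/\sqrt\lambda.\tag{21}$$

For fixed $l$, the supports of the functions $(K^21_{Q_l})_h*u_j$ overlap a bounded number of times. Their $L_{p/2}$ norms are at most $h^{2/p-1}\|K1_{Q_l}\|_p^2\alpha_j$. Sum over $l$ using (K), and interpolate between $\ell_1$ and $\ell_p$ using $\sum\alpha_j\le1$. With $\theta=(p-2)/(p-1)$, this gives
$$\|(K^2)_h*u\|_{p/2}\le Ch^{2/p-1}\|\alpha\|_{\ell_{p/2}}\le C\big(h^{1/p-1}\|\alpha\|_{\ell_p}\big)^\theta.$$
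By (20) and (21),
$$E\|\mathcal M'\|_p^p\le C\big(aD_n(s)/\sqrt\lambda\big)^{\theta p/2}+C\lambda^{1-p/2}=o\big((1+D_n(s))^p\big).$$
Since $a$ is arbitrary, this case is proved.

**Case 2. $1<p\le2$.** Put
$$\zeta_i''=\xi_{Y_i}1\{X_i\ne Y_i,\ g_i(Y_i)>2f(Y_i)\},\qquad\zeta_i'=\zeta_i-\zeta_i''.$$
Let $\mathcal M=\mathcal M'+\mathcal M''$ be the corresponding decomposition.

The conditional variances of $\mathcal M'$ sum to at most $2(K^2)_h*\rho$, where
$$\rho=\frac1n\sum_i|g_i-f|1\{g_i\le2f\}\le f.$$
Pinsker's inequality gives $E\int\rho\le\sqrt{2s/n}$. By Fact 1, (7) and Jensen's inequality,
$$E\|\mathcal M'\|_p^p\le C\sum_j\min\big\{P(X\in Q_j),\sqrt{2s/n}\big\}^{p/2}.$$
This is bounded, and it tends to zero if $s/n\to0$. If instead $s/n$ stays away from zero, (17) gives $D_n(s)\ge cnb/\log(e+1/h)\to\infty$. In both cases $\mathcal M'$ is negligible.

Since $u\le3\psi(u)$ for $u\ge1$, Fact 1 also gives
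$$E\|\mathcal M''\|_p^p\le Cb^pE\sum_i\int_{g_i>2f}(g_i-f)\le Cb^p\kappa.$$
If $\kappa$ is bounded, then $b\kappa^{1/p}\to0$. If $\kappa\to\infty$, then $b\kappa^{1/p}=o(D_n(s))$ by (17), because $p>1$. □

**Step 3. Separating the noise from the drift.** The next lemma uses the splitting idea of Brezis and Lieb (1983).

**Lemma 5.** *Let $p>2$. Uniformly over all $v=S(g-f)$ with $nH(g)\le2s$,*
$$\|\Delta_n+v\|_p=(m^p+\|v\|_p^p)^{1/p}+o_P(1+D_n(s)).$$

**Proof.** If $D_n(s)\to\infty$, this follows from the triangle inequality. So assume that $D_n(s)$ is bounded. Then the functions $v$ are bounded in $L_p$, and $s\le Ch^{-2/p}$ by (17).

Fix $L$. Split $K$ into its truncation and a remainder that is small in $L_{p_0}$. Hölder's inequality then gives
$$\sup_z\int_{|x-z|\le Lh^{-1/d}}|K(x)|\,dx=o(h^{1/p-1/2}).$$
By Pinsker's inequality, $\|g-f\|_1\le2\sqrt{s/n}$. Thus, uniformly in $v$,
$$\int_{|x|\le L}|v|\le2\sqrt{hs}\;o(h^{1/p-1/2})\to0.$$
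By interpolation, $\int_{|x|\le L}|v|^{p-1}\to0$ as well.

Now use the inequality
$$\big||z+v|^p-|z|^p-|v|^p\big|\le C\big(|z|^{p-1}|v|+|z||v|^{p-1}\big).$$
It shows that $\|z+v\|_p^p=\|z\|_p^p+\|v\|_p^p+o(1)$, uniformly in $v$ and in $z\in\mathcal B_L$. Take for $z$ the element of $\mathcal B_L$ nearest to $\Delta_n$. The error in the lemma is then at most $2T_{n,L}+|T_n-m|+o(1)$. Since the limit in (11) tends to zero as $L\to\infty$, the proof is complete. □

**Step 4. The upper bound in (12).** The event $\{T_n\ge q_n(s)\}$ has probability at least $e^{-s}$. Let $\mathbb Q$ be $\mathbb P$ conditioned on this event. Its relative entropy is at most $s$, and $\|\Delta_n(\mathbf Y)\|_p\ge q_n(s)$ almost surely.

Fix $0<\varepsilon<1$. By (18), the event $H_n\le(1+\varepsilon)s$ has probability at least $\varepsilon/(1+\varepsilon)$. On it, $\|S(\bar g-f)\|_p\le(1+\varepsilon)D_n(s)$. Apply (19) and Lemma 4, followed by Lemma 5 if $p>2$, or by the triangle inequality and $T_n\to_P m$ if $p\le2$. For large $n$ we obtain, on an event of positive probability,
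$$q_n(s)\le(1+2\varepsilon)R_n^+(s).$$
Both sides are deterministic, so the bound is proved.

**Step 5. The lower bound in (12).** First let $s\to\infty$, and fix $0<\varepsilon<1/3$. By (15) there is a density $g$ with
$$nH(g)\le(1-\varepsilon)s,\qquad\|S(g-f)\|_p\ge(1-2\varepsilon)D_n(s).$$
If $p\le2$ and $D_n(s)<m$, take $g=f$ instead. Let $\mathbb Q$ be the law of an i.i.d. sample from $g$, so that $\bar g=g$.

We claim that $B=\{T_n>(1-3\varepsilon)R_n^-(s)\}$ satisfies $\mathbb Q(B)\to1$. For $p>2$ this follows from (19) and Lemmas 4 and 5. For $p\le2$ and $D_n(s)<m$ it follows from $T_n\to_P m$. In the remaining case, apply to (19) a norming functional $\phi$ of the nonrandom function $S(g-f)$. Then use Lemma 4 and $E\phi(\Delta_n(\mathbf X))^2\le\sigma_n^2\to0$.

The entropy inequality for the partition $\{B,B^c\}$ gives
$$\mathbb Q(B)\log(1/\mathbb P(B))\le(1-\varepsilon)s+\log2.$$
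Thus eventually $\mathbb P(B)>e^{-s}$, and so $q_n(s)\ge(1-3\varepsilon)R_n^-(s)$.

If $s$ is bounded, then $q_n(s)\to m$. Choose $s'\to\infty$ so slowly that $q_n(s')\to m$. The case just proved gives $R_n^-(s)\le R_n^-(s')\le m+o(1)$. This completes the proof of (12).

**Step 6. Moments.** We have $(ET_n^r)^{1/r}\ge e^{-s/r}q_n(s)$ for $s\ge1$. Also $(ET_n^r)^{1/r}\ge ET_n\to m$, while $R_n^-(1)\to m$. These facts and (12) give the lower bound in (13).

If $r$ is bounded, the upper bound follows from Proposition 2 and $\Phi_n^+\ge m$. Let $r\to\infty$. Since $q_n(1)\to m$, the upper bound in (12) extends to all $s>0$. Hence
$$ET_n^r=\int_0^\infty q_n(s)^re^{-s}ds\le(1+o(1))^r\int_0^\infty R_n^+(s)^re^{-s}ds.$$
The last integrand never exceeds $\Phi_n^+(r)^r$. For $s=tr$ with $t\ge1$, (15) gives $R_n^+(s)\le te\,\Phi_n^+(r)$, so the integrand is at most $\Phi_n^+(r)^r(te^{1-t})^r\le\Phi_n^+(r)^r\,te^{1-t}$. The integral is therefore at most $3r\,\Phi_n^+(r)^r$. As $(3r)^{1/r}\to1$, (13) follows. □

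### 2.2. Proofs of Proposition 4 and Corollary 1

**Step 1. The function $\Gamma$.** By truncation, bounded $u$ with compact support suffice in the definition of $\Gamma$. For any $\eta>0$, splitting $u$ according to whether $|u|\le\eta$ gives
$$\Gamma(t)\le A_K\big(t\eta^2/\psi(\eta)\big)^{1/2}+\|K\|_p\,t\eta/\psi(\eta).$$
Take $\eta=t^{1/4}$ as $t\to0$, and $\eta=t/\log^2t$ as $t\to\infty$. This proves the two upper asymptotic bounds.

For the lower bound as $t\to0$, take $u=\sqrt t\,v$, with $v$ bounded, compactly supported and $\|v\|_2^2<2$. As $t\to\infty$, take $u=(1-\varepsilon)(t/\log t)\delta^{-d}1_{[0,\delta]^d}$ with small $\varepsilon,\delta$.

Finally, $\Gamma$ is nondecreasing and $\Gamma(at)\le a\Gamma(t)$ for $a\ge1$. So it is positive and continuous on $(0,\infty)$.

**Step 2. The upper bound for $D_n$.** Write $g-f=Fu(h^{-1/d}\,\cdot)$. Then $u\ge-1$ and $\|S(g-f)\|_p=b\nu\|K*u\|_p$. Convexity gives $f\psi((g-f)/f)\ge F\psi((g-f)/F)$, so $nH(g)\ge\nu\int\psi(u)$. Therefore
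$$D_n(s)\le b\nu\Gamma(s/\nu).\tag{22}$$
By Lemma 1 we also have $D_n(s)\le\sqrt\lambda(\|K_h\|_p+\|K_h*f\|_p)=(1+o(1))nb\|K\|_p$.

**Step 3. The lower bound for $D_n$.** We may assume that $t_n=s/\nu\to t\in[0,\infty]$. If $t=\infty$, apply (16) with $k=\min\{n,(1-\varepsilon)s/\log t_n\}$. The argument of $D_n$ there is eventually at most $s$, and Step 1 gives the result.

If $t<\infty$, let $v$ be bounded with compact support and put $u=\beta_nv$. When $t>0$, take $\beta_n=1$, $v\ge-1$ and $\int\psi(v)<t$. When $t=0$, take $\beta_n=\sqrt{t_n}$ and $\|v\|_2^2<2$. In both cases $\limsup t_n^{-1}\int\psi(u)<1$.

Let $x_0$ be a Lebesgue point of $f$, and set
$$\tilde u=u(h^{-1/d}(\cdot-x_0)),\qquad\alpha=\int f\tilde u=O(\beta_nh),\qquad g=\frac{f(1+\tilde u)}{1+\alpha}.$$
For large $n$ this is a density, and
$$nH(g)=\frac n{1+\alpha}\Big(\int f\psi(\tilde u)-\psi(\alpha)\Big)\le\frac\nu{1+\alpha}\int\psi(u)\le s.$$
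Now $g-f=(f\tilde u-\alpha f)/(1+\alpha)$, and Lemma 1 gives $\|S(\alpha f)\|_p=o(\beta_nb\lambda)$. Since $f(x_0+h^{1/d}\,\cdot)v\to f(x_0)v$ in $L_1$,
$$\|S(g-f)\|_p=\beta_nb\lambda\big(f(x_0)\|K*v\|_p+o(1)\big).$$
Choose $x_0$ with $f(x_0)$ close to $F$, and take the supremum over $v$. This proves Proposition 4. □

**Proof of Corollary 1.** Put $z=m/(b\nu)$ and $y=\Gamma(t)/z$. By Step 1, $t\asymp\psi(\Gamma(t))=\psi(yz)$. Also $\psi(yz)\ge\min(y,y^2)\psi(z)$. So the ratio defining $r_n^*$ is at least
$$c\,\nu\psi(z)\frac{\min(y,y^2)}{\log(1+y^p)},$$
and it is at most $C\nu\psi(z)$ when $y=1$. Since $p>2$, the infimum is attained at some $t_n$ for which $y_n\in[c,C]$.

By (22), $\Phi_n^+(r_n^*)=m$. Then (15) gives $\Phi_n^+(ar_n^*)\le am$ for $a\ge1$. With (13) this proves sufficiency.

Conversely, suppose that $r_n\ge ar_n^*$ along a subsequence, with $a>1$. Take $s=\nu t_n$ in the definition of $\Phi_n^-$. As $nb\to\infty$, Proposition 4 gives
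$$\Phi_n^-(r_n)\ge(1-o(1))\,m\,(1+y_n^p)^{(1-1/a)/p}.$$
The lower limit of the right side exceeds $m$, which proves necessity.

It remains to prove (14). Note that $z=m/(F\sqrt{nh^{1+2/p}})$. Uniformly for $y$ in compact subsets of $(0,\infty)$, Step 1 gives $t\sim(yz)^2/(2A_K^2)$ if $z\to0$, and $t\sim yz\log z/\|K\|_p$ if $z\to\infty$. In both cases $\nu t\sim\tau_n(my)^k$, which proves the first formula.

Moreover $\tau_n\to\infty$, and Propositions 3 and 4 give $q_n(a\tau_n)\to(m^p+a^{p/k})^{1/p}$ for each $a>0$. This limit is continuous and strictly increasing in $a$. Inverting it gives the second formula. □

## 3. Connections to known risk bounds

### 3.1. Connection to results of Mason

Proposition 2 contains Proposition 3 and Corollary 2 of Mason (2009). For $p>2$, his finite sample bound on $(ET_n^r)^{1/r}$ is $Cr/(1+\log r)$. Proposition 1 replaces it by the exact order over the same class of densities, which is $\sqrt r$ for $2\le r\le nh^{1-2/p}$.

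For $p\ne2$, the proof of (10) is uniform over the classes in his Corollary 1. Thus $\exp(tT_n)$ may be replaced there by $\exp(t\varphi_p(T_n))$.

### 3.2. Connection to deviation inequalities

Concentration inequalities were applied to $L_p$ errors by Pinelis (1990) and Devroye (1991). Goldenshluger and Lepski (2011) combine Bousquet's inequality with operator bounds of the kind used in (6).

For $p>2$ and bounded $f$, their Corollary 3 bounds $P(T_n>x)$, for large fixed $x$, with an exponent of order $1/(h^{2/p}+b)$. Formula (14) shows that this order is correct when $nh^{1+2/p}\to\infty$. When $nh^{1+2/p}\to0$, it is too small by an unbounded logarithmic factor. In both cases (14) supplies the exact constant for every $x>m$.

Marchina (2019) obtains upper deviation bounds for empirical processes with Cramér type rate functions. Dümbgen and Fatalov (2002) study exact deviation asymptotics for density estimators; we know that work only through the account of Goldenshluger and Lepski.

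The form of (14) for $k=2$ has a counterpart for $\ell_p$ norms of high dimensional vectors; see Paouris, Valettas and Zinn (2017) and Kabluchko, Prochno and Thäle (2019). The clustering behind the case $k=1$ resembles the localization found by Chatterjee and Harel (2020) in random geometric graphs. We know of no earlier formula like (3) that is uniform in the order and valid for all bandwidths satisfying (h).

### 3.3. The estimator in the conjecture of Guerre and Tsybakov

Let $d=1$ and $p\ge2$. Let $f$ be a density in the class of Guerre and Tsybakov (1998), whose members are bounded and analytic in a strip of half-width $\gamma$. Take $K(x)=\sin x/(\pi x)$ and $h_n=2\gamma/\log n$. Mason (2009, Section 3.3) shows that $\sqrt{nh_n}\|Ef_n-f\|_p\to0$, and deduces (1) for $f_n-f$ and losses of exponential growth. Stepanova (2013) gives an upper bound for the local maximal risk in this problem.

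By Remark 2, Mason's conclusion extends to all losses that are continuous at 1 and satisfy (2). For $p>2$, Corollary 1 also shows that
$$\sqrt{nh_n}\,\big(E\|f_n-f\|_p^{r_n}\big)^{1/r_n}\to m$$
if and only if
$$\limsup_{n\to\infty}\,r_n\Big(\frac{2\gamma}{\log n}\Big)^{2/p}\le\frac{m^2}{2A_K^2\|f\|_\infty}\min_{y>0}\frac{py^2}{\log(1+y^p)}.$$
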